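# Optimal sample sizes for approximate inference of functional dependencies

Claude

*Autonomous unpublished manuscript*

## Abstract

The error $g_3$ of a functional dependency is the least fraction of tuples whose deletion makes the dependency hold. Consider a relation with $N$ tuples and $n$ attributes, and let $L=n+\ln(1/\delta)$. Kivinen and Mannila showed that, with probability $1-\delta$, a sample of $O(L\sqrt N/\varepsilon)$ tuples separates all dependencies of error $0$ from all those of error above $\varepsilon$. We replace the error $0$ by any tolerance $\alpha<\varepsilon$ and determine the optimal sample size. With $\Delta=\varepsilon-\alpha$, it is
$$\Theta\left(\min\left\{N,\ \sqrt{\frac{NL}{\Delta}}+\frac{\alpha N}{\Delta\ln\bigl(2+\alpha^2N/(\Delta L)\bigr)}\right\}\right).$$
The implied constants are absolute. The lower bound applies to every sampling algorithm, provided that $n\ge3$, $\Delta\ge1/N$, and $\varepsilon$ and $\delta$ are below absolute constants. We also show that estimating all the errors to within $\zeta$ takes $\Theta(\min\{N,\,N/(\zeta\ln(2+N/L))\})$ tuples.

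## 1. Introduction

Let $r$ be a relation, that is, a finite set of tuples, over an attribute set $R$. For $X,Y\subseteq R$, the functional dependency $X\to Y$ holds in $r$ if no two tuples of $r$ agree on $X$ and differ on $Y$. The task of dependency inference is to recover the dependencies from the data. Its exact form is hard: Babin [1] has shown that a minimum cover cannot be computed in output-polynomial time unless $\mathrm P=\mathrm{NP}$.

Kivinen and Mannila [11] introduced an approximate form of the task. They defined $g_3(X\to Y,r)$ as the least fraction of tuples that must be deleted from $r$ to make $X\to Y$ hold. Write $N=|r|$ and $n=|R|$. Their main sampling theorem [11, Theorem 3.6 and Corollary 3.7] states that, with probability at least $1-\delta$, dependencies of error above $\varepsilon$ are violated in a sample of size $O(L\sqrt N/\varepsilon)$. Here $L=\ln(1/\delta)$ for one dependency, and $L=n+\ln(1/\delta)$ for all dependencies together. Their lower bound is $\Omega(\sqrt{N/\varepsilon})$.

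Sharper birthday arguments have appeared since. Fischer et al. [7] find an edge of a matching of size $\varepsilon N$ with $O(\sqrt{N/\varepsilon})$ samples, and this applies directly to violating pairs. Motwani and Xu [12] and Hildebrant et al. [8] treat approximate keys. Beretta et al. [2] obtain the optimal dependence on the confidence and on the number of attributes in the related problem of junta testing.

These results promise to accept only dependencies that hold exactly. In data with errors, one also wants to accept every dependency whose error is at most some $\alpha>0$. This is tolerant testing in the sense of Parnas et al. [14]. Cormode et al. [5] estimate $g_3$ in small space, but they scan the whole relation. The closest sampling results that we know concern two special cases.

First, for a key we have $g_3(X\to R,r)=1-|r[X]|/N$, so we are counting distinct elements. Following Raskhodnikova et al. [16], Wu and Yang [19] showed that additive error $\zeta$ then costs $\Theta(N\ln(1/\zeta)/\ln N)$ samples, over a wide range of $\zeta$. Second, if $Y$ takes only two values, then $g_3$ is determined by an $\ell_1$ distance. For distributions on $N$ points, that distance is estimated with about $N/(\zeta^2\ln N)$ samples [18, 10], and its tolerant testing is understood up to logarithmic factors [4].

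In this paper we determine the sample size for arbitrary dependencies, up to an absolute constant, as a function of all five parameters $N,n,\alpha,\varepsilon,\delta$. For $\alpha=0$ the answer $\sqrt{NL/\varepsilon}$ is smaller than the bound of [11] by a factor $\sqrt{L/\varepsilon}$. That special case of the upper bound is within reach of the birthday arguments above, and we do not regard it as new. Our contributions are the upper bound for every $\alpha>0$ and the matching lower bound.

One consequence is that a tolerance of order $\sqrt{\varepsilon L/N}$ costs only a constant factor. Another is that the cost of estimating $g_3$ grows like $1/\zeta$, unlike in either of the two problems above.

Section 2 defines the tests. Section 3 states the main theorem and gives the algorithm, and Section 4 proves the lower bound. As in [16, 18, 19], the general method is polynomial approximation for the upper bound and moment matching for the lower bound. More specific ideas are credited where they are used.

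All constants, including those in $O$, $\Omega$ and $\Theta$, are absolute. We write $\mathrm{Poi}$ and $\mathrm{Bin}$ for the Poisson and binomial distributions, and $\operatorname{sinc}x=(\sin x)/x$, with $\operatorname{sinc}0=1$. The distance between two distributions is their total variation distance.

## 2. Errors and tolerant tests

Fix a dependency $X\to Y$. As in [11], we call a maximal set of tuples that agree on $X$ an *urn*, and we call the $Y$-value of a tuple its *colour*. For a nonempty subset $U$ of an urn, let $q_U$ be the distribution of the colour of a uniformly chosen tuple of $U$. Put
$$\operatorname{err}(q)=1-\max_c q_c,\qquad G(U)=|U|\operatorname{err}(q_U).$$
Thus $G(U)$ is the number of deletions needed to leave $U$ with one colour, and $G(S)\le G(U)$ for $S\subseteq U$. The unscaled error $G_3=Ng_3$ is the sum of $G(U)$ over the urns.

An $(\alpha,\varepsilon,\delta)$-*test* for a set of dependencies is a randomized algorithm that knows $N$ and reads $m$ tuples, chosen uniformly without replacement. For every relation, with probability at least $1-\delta$, it must accept all members of the set with $g_3\le\alpha$ and reject all members with $g_3>\varepsilon$.

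A test can simulate $m$ draws with replacement, so our lower bound covers that model too. Our algorithm uses only draws with replacement, except when its budget is $\Omega(N)$ and it reads the whole relation.

**Example 2.1.** Let one relation have $sj$ urns, each containing one red and one blue tuple. Let another have $j$ urns, each containing $s$ red tuples and one blue tuple. Pad both to the same size with singleton urns. The relations have equally many violating pairs, but their errors differ by a factor $s$.

Counting violations is therefore not enough. A violation should be weighted according to the size of its urn, although a sparse sample does not reveal that size.

## 3. Separating good dependencies from bad ones

**Theorem 3.1.** *Let $0\le\alpha<\varepsilon\le1$, $\Delta=\varepsilon-\alpha$ and $0<\delta<1/4$. Let $L=\ln(1/\delta)$ if one given dependency is tested, and $L=n+\ln(1/\delta)$ if all dependencies are tested. Define*
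$$m^*=\min\left\{N,\ \sqrt{\frac{NL}{\Delta}}+\frac{\alpha N}{\Delta\ln\bigl(2+\alpha^2N/(\Delta L)\bigr)}\right\}.$$

(i) *There is an $(\alpha,\varepsilon,\delta)$-test that reads $O(m^*)$ tuples. It never rejects a dependency that holds among the tuples it has read.*

(ii) *There is a constant $\varepsilon_0>0$ such that, if $\varepsilon\le\varepsilon_0$, $\Delta\ge1/N$ and $n\ge3$, then every $(\alpha,\varepsilon,\delta)$-test reads $\Omega(m^*)$ tuples. In the case of one dependency, this holds for $A\to B$, where $A$ and $B$ are distinct attributes.*

We record two consequences, whose proofs are given at the end of Section 4.

**Corollary 3.2.** (i) *If $\alpha\le\min\{\varepsilon/2,\sqrt{\varepsilon L/N}\}$, then $O(\sqrt{NL/\varepsilon})$ tuples suffice for an $(\alpha,\varepsilon,\delta)$-test.*

(ii) *Let $n\ge3$ and $1/N\le\zeta\le\varepsilon_0/4$. The number of tuples needed to estimate $g_3$ to within $\zeta$ with probability $1-\delta$, for $A\to B$ or for all dependencies together, is*
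$$\Theta\left(\min\left\{N,\frac{N}{\zeta\ln(2+N/L)}\right\}\right).$$

Throughout, we write
$$\kappa=\frac\alpha\Delta,\qquad T=\frac{\Delta N}{L},\qquad \rho(\kappa,T)=T^{-1/2}+\frac{\kappa}{\ln(2+\kappa^2T)},$$
so that $m^*=N\min\{1,\rho(\kappa,T)\}$.

A *sample of rate* $p\in(0,1]$ is a sequence of $\mathrm{Poi}(pN)$ uniform draws with replacement. The tuples are then drawn independently, each $\mathrm{Poi}(p)$ times. The subsequences that fall in different urns are independent. The subsequence in $U$ has length $K_U\sim\mathrm{Poi}(\lambda_U)$, where $\lambda_U=p|U|$, and given its length its colours are independent with distribution $q_U$.

A *kernel* of arity $d\ge2$ is a real function $f$ of $d$ colours that vanishes when they are all equal. Let $P_f(q)$ be its mean on $d$ independent colours from $q$. Cut the subsequence in $U$ into $\lfloor K_U/d\rfloor$ consecutive groups of length $d$ and a remainder, and let $f_{U,j}$ be the value of $f$ on group $j$. A statistic is $(d,H)$-*regular*, where $H\ge1$, if it has the form
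$$Z=\sum_U\Bigl(Z'_U+\sum_{j\le K_U/d}f_{U,j}\Bigr).$$
Here $|f|\le H$, and $Z'_U$ is a function of the subsequence in $U$ that satisfies $|Z'_U|\le H$ and vanishes unless the subsequence contains two different colours. The following Bernstein-type bound is proved in Appendix A.

**Lemma 3.3.** *Let $Z$ be $(d,H)$-regular, let $0<\eta\le1$, and put $V=\sum_U pG(U)\min\{1,\lambda_U\}$. With probability at least $1-2e^{-3L}$,*
$$|Z-\mathbb EZ|\le\eta V+O(dH^2L/\eta).$$

Next we construct signed weights that compensate for the small urns from which too few tuples are drawn. They are related to the smoothed estimators of Orlitsky et al. [13].

**Lemma 3.4.** *Let $F(\lambda)=\prod_i\operatorname{sinc}(\omega_i\sqrt\lambda)$ be a finite product with $\omega_i>0$ and $\sum_i\omega_i\le\omega$, and let $1/8\le\beta\le1/2$. There is a function $h$ with $|h(k)|\le e^{8\omega^2-k/16}$ for all integers $k\geq0$ and*
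$$\mathbb E\,h(\mathrm{Poi}(\lambda))=e^{-\beta\lambda}F(\lambda)\qquad(\lambda\ge0).$$

**Proof.** We have $F(\lambda)=\mathbb E\cos(W\sqrt\lambda)$, where $W$ is a sum of independent variables uniform on $[-\omega_i,\omega_i]$. Hence $F(\lambda)=\sum_jF_j\lambda^j$ with $|F_j|\le\omega^{2j}/(2j)!$.

Let $h(k)/k!$ be the coefficient of $\lambda^k$ in $e^{(1-\beta)\lambda}F(\lambda)$. This gives the stated mean, and
$$|h(k)|\le\sum_{j\le k}k^j(1-\beta)^{k-j}\frac{\omega^{2j}}{(2j)!}\le e^{-k/8}\cosh(\omega\sqrt{2k}).$$
Finally, $\omega\sqrt{2k}\le8\omega^2+k/16$. □

**Lemma 3.5.** *For every integer $d\ge2$ and real $t\ge d$ there is a function $w$ such that $w(k)=0$ for $k<d$, $|w(k)-k|\le e^{O(t)}$ for all $k$, and $\mathbb E\,w(\mathrm{Poi}(\lambda))=\lambda\phi(\lambda)$, where*
$$0\le\phi(\lambda)\le1,\qquad 1-\phi(\lambda)\le\left(\frac{4d^2}{t\lambda}\right)^{d-1}.$$
*If $d=2$, then also $\phi(\lambda)\ge c_0\min\{1,t\lambda\}$ for a constant $c_0\in(0,1]$.*

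**Proof.** Put $u=e^{-\lambda/(4d)}\operatorname{sinc}^2(\sqrt{t\lambda}/d)$ and
$$\phi(\lambda)=\Pr[\mathrm{Bin}(2d-3,u)\le d-2].$$
Then $1-\phi\le(4u)^{d-1}$ and $u\le d^2/(t\lambda)$. For $d=2$ we have $\phi=1-u\ge1-\operatorname{sinc}^2(\sqrt{t\lambda}/2)$. This proves the claims about $\phi$.

The function $1-\phi$ is a linear combination of the powers $u^i$ with $d-1\le i\le2d-3$, and the absolute values of its coefficients sum to at most $9^d$. Lemma 3.4 applies to each power, with $\beta=i/(4d)$ and $\omega=4\sqrt t$. We obtain a function $h$ with Poisson mean $1-\phi$ and $|h(k)|\le9^de^{128t-k/16}$.

Let $w(0)=0$, and $w(k)=k(1-h(k-1))$ for $k\ge1$. Then $w$ has Poisson mean $\lambda\phi(\lambda)$, and $|w(k)-k|\le e^{O(t)}$. As a polynomial in $u$, the function $\phi$ is divisible by $(1-u)^{d-1}$, and $u=1$ at $\lambda=0$. So $\sum_kw(k)\lambda^k/k!=e^\lambda\lambda\phi(\lambda)$ has a zero of order at least $d$ at $0$. Hence $w(k)=0$ for $k<d$. □

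For a kernel $f$ of arity $d$ and a parameter $t\ge d$, define
$$W_U=d\sum_{j\le K_U/d}f_{U,j}+\bigl(w(K_U)-d\lfloor K_U/d\rfloor\bigr)f_{U,1},\tag{1}$$
with $W_U=0$ if $K_U<d$. The sum $\sum_UW_U$ is $(d,H)$-regular with $H=e^{O(t)}(1+\max|f|)$. Given $K_U$, the mean of $W_U$ is $w(K_U)P_f(q_U)$. Therefore
$$\mathbb EW_U=\lambda_U\,\phi(\lambda_U)\,P_f(q_U).\tag{2}$$

When $\alpha$ is much smaller than $\varepsilon$, pairs of tuples suffice.

**Proposition 3.6.** *There is a constant $C_1>0$ such that for every $t\ge2$ one can compute from the sample a regular statistic $Z$ whose mean $\mu$ satisfies*
$$c_0\min\{1,tp\}\,pG_3\le\mu\le2pG_3,$$
*and for which $|Z-\mu|\le\mu/4+e^{C_1t}L$ with probability at least $1-2e^{-3L}$.*

**Proof.** Take $d=2$, let $f$ be the indicator that its two arguments differ, and let $Z=\sum_UW_U$. Since $(\max_cq_c)^2\le\sum_cq_c^2\le\max_cq_c$, we have $\operatorname{err}(q)\le P_f(q)\le2\operatorname{err}(q)$. By (2),
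$$c_0\min\{1,t\lambda_U\}\,pG(U)\le\mathbb EW_U\le2pG(U).$$
This gives the bounds on $\mu$, and also $\mu\ge c_0V$. Apply Lemma 3.3 with $\eta=c_0/4$. □

When $\alpha$ is close to $\varepsilon$, we need a more accurate kernel. It is essential that the arity in the next lemma is linear in $1/\gamma$ and independent of the number of colours. The proof is in Appendix A.

**Lemma 3.7.** *For $0<\gamma\le1/8$ there is a kernel $f$ of arity $d$, where $1/\gamma\le d=O(1/\gamma)$, such that $|f|\le(2e)^d$ and*
$$|P_f(q)-\operatorname{err}(q)|\le\tfrac14\gamma\operatorname{err}(q)$$
*for every finitely supported distribution $q$.*

**Proposition 3.8.** *There is a constant $C_2$ such that for every $0<\gamma\le1/8$ one can compute from the sample a regular statistic $Z$ that, with probability at least $1-2e^{-3L}$, satisfies*
$$|Z/p-G_3|\le2\gamma G_3+e^{C_2/(\gamma p)}L.$$

**Proof.** Use (1) with the kernel of Lemma 3.7 and $t=d/p$. Put $D=8d$. For a nonempty subset $S$ of an urn, let
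$$b(S)=p|S|\bigl(\operatorname{err}(q_S)-\phi(p|S|)P_f(q_S)\bigr).$$
By (2), $b(U)=pG(U)-\mathbb EW_U$. Moreover,
$$|b(S)|\le\bigl(\gamma/4+1-\phi(p|S|)\bigr)pG(S)\le2pG(S).$$
If $|U|>D$, Lemma 3.5 gives $1-\phi(p|U|)\le2^{1-d}\le\gamma/4$, since $d\ge1/\gamma\ge8$. So $|b(U)|\le(\gamma/2)pG(U)$ for such urns.

We now cancel the bias of the smaller urns exactly, using the fact that urn sizes are integers. The device of spending one factor on each small integer comes from Buhrman et al. [3]. Let
$$\Psi(x)=e^{-px/2}\prod_{i=1}^{2D}\operatorname{sinc}\bigl(\pi\sqrt{x/i}\bigr).$$
Then $\Psi(0)=1$, $\Psi(1)=\dots=\Psi(2D)=0$, and $|\Psi(x)|\le(2D/(\pi^2x))^D$ for $x>0$. Apply Lemma 3.4 with $\beta=1/2$, $\omega_i=\pi/\sqrt{pi}$ and $\omega=2\pi\sqrt{2D/p}$. It gives a function $h$ with
$$\mathbb E\,h(\mathrm{Poi}(px))=\Psi(x),\qquad |h(k)|\le e^{O(d/p)-k/16}.$$
Define
$$W'_U=\sum_S(1-e^{-p})^{-|S|}\,b(S)\,h(K_{U\setminus S}).$$
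The sum is over the sets $S\subseteq U$ with $1\le|S|\le D$ all of whose tuples have been drawn, and $K_{U\setminus S}$ counts the draws in $U\setminus S$. All these quantities can be read from the sample. Draws inside and outside $S$ are independent, so
$$\mathbb EW'_U=\sum_{S\subseteq U,\ 1\le|S|\le D}b(S)\,\Psi(|U|-|S|).$$

If $|U|\le D$, this sum is exactly $b(U)$. Suppose that $s=|U|>D$. A nonzero term has $x=s-|S|>2D$, and hence $x\ge2s/3$. There are at most $(es/D)^D$ terms. Since $(3e/\pi^2)^8<1/4$,
$$|\mathbb EW'_U|\le2pG(U)\left(\frac{es}{D}\right)^D\left(\frac{3D}{\pi^2s}\right)^D\le2\cdot4^{-d}pG(U)\le\frac\gamma4pG(U).$$
Thus $Z=\sum_U(W_U+W'_U)$ satisfies $|\mathbb EZ-pG_3|\le\gamma pG_3$.

It remains to check regularity. If the draws from $U$ have only one colour, every $b(S)$ occurring in $W'_U$ is zero. In general, suppose that $k$ distinct tuples of $U$ are drawn. Then $K_{U\setminus S}\ge k-D$, and the number of terms is at most
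$$\sum_{j\le D}\binom kj\le16^D(1+1/16)^k\le16^De^{k/16}.$$
Also $|b(S)|\le2D$ and $(1-e^{-p})^{-D}\le(1+1/p)^D\le e^{D/p}$. Multiplying these bounds gives $|W'_U|\le e^{O(d/p)}$.

Hence $Z$ is $(d,e^{O(d/p)})$-regular. Apply Lemma 3.3 with $\eta=\gamma$, and use $V\le pG_3$ and $d=O(1/\gamma)$. □

We can now give the test. Below, $C_*$ is a sufficiently large constant.

**Algorithm 3.9.** Tolerant testing of dependencies from one sample.

*Input.* A relation $r$ with $N$ tuples, and parameters $\alpha,\varepsilon,\delta$.

*Output.* A decision "accept" or "reject" for each dependency tested.

*Method.*

1. Set $p:=C_*\rho(\kappa,T)$. If $p>1$, read $r$, accept exactly the dependencies with $g_3\le\alpha$, and stop.
2. Choose the length of a sample of rate $p$. If it exceeds $3pN$, accept every dependency and stop. Otherwise draw the sample.
3. If $\kappa\le c_0/8$, set $t:=2+\ln(2+\kappa^2T)/(2C_1)$ and $\tau:=c_0\min\{1,tp\}\,p\Delta N$. Accept a dependency exactly when its statistic from Proposition 3.6 satisfies $Z\le\tau/2$.
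4. If $\kappa>c_0/8$, set $\gamma:=\Delta/(8\varepsilon)$. Accept a dependency exactly when its statistic from Proposition 3.8 satisfies $Z/p\le(\alpha+\Delta/2)N$.

**Proof of Theorem 3.1(i).** The algorithm reads $O(m^*)$ tuples. A dependency that holds in the sample has $Z=0$ and is accepted. The case $p>1$ is clear, so assume $p\le1$. Then $T\ge1$ and $pN\ge C_*N/T\ge2L$. By a Chernoff bound, step 2 stops with probability at most $e^{-pN}\le\delta/2$.

There are at most $4^n$ dependencies. For either choice of $L$, a union bound shows that the relevant deviation inequality holds for all tested dependencies, except with probability $2\delta^3\le\delta/2$. Assume that it holds.

Consider step 3 and write $x=\kappa^2T$. We have $e^{C_1t}=O(\sqrt{2+x})$, whereas
$$\tau/L\ge c_0p^2T\ge c_0C_*^2\left(1+\frac{x}{\ln^2(2+x)}\right)=\Omega\bigl(C_*^2\sqrt{2+x}\bigr).$$
So $e^{C_1t}L\le\tau/8$ for large $C_*$. Also $tp\ge C_*\kappa/(2C_1)$, and together with $\kappa\le c_0/8$ this gives $c_0\min\{1,tp\}\ge8\kappa$. If $g_3\le\alpha$, then $\mu\le2p\kappa\Delta N\le\tau/4$, and so $Z\le7\tau/16$. If $g_3>\varepsilon$, then $\mu\ge\tau$, and so $Z\ge5\tau/8$. Both decisions are correct.

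Consider step 4. Here $1/\gamma=8(1+\kappa)=O(\kappa)$, and
$$\ln T\ge\ln(2+\kappa^2T)-\ln(2+\kappa^2)\ge C_*\kappa/p-O(\kappa).$$
For large $C_*$ this gives $e^{C_2/(\gamma p)}L\le TL/8=\Delta N/8$. Recall that $2\gamma\varepsilon=\Delta/4$. Hence $g_3\le\alpha$ implies $Z/p\le(\alpha+3\Delta/8)N$, and $g_3>\varepsilon$ implies $Z/p\ge(\alpha+5\Delta/8)N$. □

## 4. A matching lower bound

The basic lemma, proved in Appendix B, provides two kinds of relations that have different errors but similar samples.

**Lemma 4.1.** *There are constants $c_3\in(0,1]$ and $C_3\ge1$ with the following property. Let $\kappa\ge0$ and $T\ge1$, and let $N'\ge C_3(1+\kappa)T$ be an integer. Then there are a number $g\in[0,\kappa T]$ and distributions $\mathcal D_0,\mathcal D_1$ on relations over $IAB$, with $N'$ tuples and key $I$, such that:*

(a) *under $\mathcal D_0$, always $g-T\le G_3(A\to B)\le g$;*

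(b) *under $\mathcal D_1$, always $G_3(A\to B)\ge g+23T$;*

(c) *for each $m'\le c_3\min\{1,\rho(\kappa,T)\}N'$, the two distributions of a random set of $m'$ tuples are at distance at most $1/40$.*

To obtain the dependence on $n$ and $\delta$, we combine many such relations and apply the standard arguments of Assouad and Le Cam.

**Proof of Theorem 3.1(ii).** Take $\varepsilon_0=1/(8C_3)$. Let $\ell$ be an integer with $1\le\ell\le\Delta N$, to be chosen later. Put
$$T'=\Delta N/\ell,\qquad N'=\lfloor N/(4\ell)\rfloor\ge N/(8\ell),\qquad p=c_3\min\{1,\rho(\kappa,T')\}.$$
Since $(1+\kappa)T'=\varepsilon N/\ell$, Lemma 4.1 applies to $\kappa,T',N'$.

Choose $\sigma\in\{0,1\}^\ell$ uniformly. The relation has $\ell$ blocks, and block $i$ has two halves $(i,0)$ and $(i,1)$. Draw half $(i,\sigma_i)$ from $\mathcal D_0$ and the other half from $\mathcal D_1$, all independently. Tag every value with the name of its half, so that different halves share no values.

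The remaining tuples, at least $N/2$ of them, form one fixed urn for $A\to B$. It has $\lfloor\alpha N-\ell g\rfloor$ red tuples, and the others are blue. This number lies in $[0,N/4]$, so it is the error of the urn.

For each half $(i,j)$, add an attribute $S_{i,j}$ that equals $I$ on this half and has one new constant value elsewhere. For $\xi\in\{0,1\}^\ell$, let
$$X_\xi=\{A\}\cup\{S_{i,1-\xi_i}:1\le i\le\ell\}.$$
Under $X_\xi$, each half $(i,1-\xi_i)$ splits into singleton urns, and the other urns are unchanged. Hence $G_3(X_\sigma\to B)\le\alpha N$. If $\xi$ differs from $\sigma$ in at least $\ell/8$ places, then
$$G_3(X_\xi\to B)>(\alpha N-\ell g-1)+\ell(g-T')+\frac\ell8\cdot24T'=\alpha N+2\Delta N-1\ge\varepsilon N.\tag{3}$$

Suppose that a test reads $m\le pN/160$ tuples. Condition on the numbers of tuples read from the halves. These numbers are independent of $\sigma$ and of the contents of the halves. Given them and $\sigma$, the samples from the halves are independent. Call a block *light* if at most $pN'$ of its tuples are read. At most $m/(pN')\le\ell/20$ blocks are not light. For a light block $i$, changing $\sigma_i$ changes the distribution of its sample by distance at most $1/20$.

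Assume first that $2\ell+3\le n$ and that all dependencies are tested. Any unused attributes are made constant. Let $\hat\sigma$ be the first $\xi$ for which $X_\xi\to B$ is accepted, or $0$ if there is none. For each light block, $\Pr[\hat\sigma_i\ne\sigma_i]\ge19/40$. So the expected Hamming distance between $\hat\sigma$ and $\sigma$ exceeds $0.45\ell$. By (3), however, this distance is below $\ell/8$ whenever the test is correct. Its expectation is therefore at most $(1/8+\delta)\ell<3\ell/8$, a contradiction.

Assume next that $4^{-\ell}>\delta$, and consider the decision on $X_0\to B$ alone. Compare $\sigma=0$ with the vector that has ones exactly at the light blocks. The first requires acceptance, and by (3) the second requires rejection. The overlap $\sum_z\min\{P(z),Q(z)\}$ of two product distributions is at least the product of the overlaps of their factors. So the two error probabilities sum to at least $(19/20)^\ell\ge2^{-\ell}$. Each of the two vectors has probability $2^{-\ell}$, and hence the test errs with probability at least $4^{-\ell}>\delta$. This is again a contradiction. The argument needs only three attributes, since we can replace $A$ by the combined value of $X_0$ and drop the attributes $S_{i,j}$.

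Let $\ell_0$ be the largest integer with $4^{-\ell_0}>\delta$. If all dependencies are tested, replace it by $\max\{\ell_0,\lfloor(n-3)/2\rfloor\}$. Then $\ell_0\ge1$ and $\ell_0=\Omega(L)$. For $\ell=\min\{\ell_0,\lfloor\Delta N\rfloor\}$ one of the two arguments applies, and so $m>pN/160$.

If $\ell=\lfloor\Delta N\rfloor$, then $T'<2$ and $p=\Omega(1)$. Otherwise $T'=O(T)$. The function $\rho$ decreases in its second argument, and $\rho(\kappa,aT)\ge\rho(\kappa,T)/a$ for $a\ge1$. In both cases $pN=\Omega(m^*)$. □

**Proof of Corollary 3.2.** Part (i) follows by substitution in $m^*$.

For the upper bound in (ii), let $p=C/(\zeta\ln(2+N/L))$ with $C$ a large constant. If $p>1$, read the whole relation. Otherwise draw a sample as in step 2, and output $Z/(pN)$, where $Z$ is given by Proposition 3.8 with $\gamma=\zeta/8$. Since $N/L=e^{C/(\zeta p)}-2$, we have $e^{C_2/(\gamma p)}L\le\zeta N/2$ and $pN\ge2L$. By the same probability bounds as before, all estimates are within $\zeta$ with probability at least $1-\delta$.

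Conversely, such estimates give a test with $\alpha=\varepsilon_0/2$ and $\Delta=2\zeta$. Then $\kappa=\Theta(1/\zeta)$ and
$$\ln(2+\kappa^2T)\le\ln(2+N/L)+\ln(1/\zeta).$$
As $\zeta\ln(1/\zeta)\le1$, Theorem 3.1(ii) gives the stated lower bound. □

## 5. Concluding remarks

We have determined how many random tuples are needed to separate dependencies of error at most $\alpha$ from those of error above $\varepsilon$. The lower bound also applies to algorithms that choose row positions adaptively, because the rows can be stored in random order. It does not apply if an index can retrieve the tuples with a given $X$-value.

We have counted only the tuples read. The constants are large, and we have not optimized the time needed to evaluate the statistic of Proposition 3.8. Finding a practical statistic with the same guarantee remains open. Our lower bound also leaves open the sample size when $\varepsilon$ is close to $1$.

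## Appendix A. Proof of Lemmas 3.3 and 3.7

**Proof of Lemma 3.3.** Let $|\theta|\le1/(2H)$. If $|W|\le H$ and $\Pr[W\ne0]\le\beta$, then the inequality $e^x\le1+x+x^2$ for $|x|\le1$ gives
$$\mathbb Ee^{\theta W}\le\exp(\theta\mathbb EW+\theta^2H^2\beta).\tag{A.1}$$

Fix an urn $U$. Write $\lambda=\lambda_U$, $K=K_U$ and $v=pG(U)\min\{1,\lambda\}$, and fix a most frequent colour of $U$. The event $Z'_U\ne0$ requires a draw of some other colour, together with a second draw from $U$. The expected number of draws of other colours is $pG(U)$, and the expected number of such ordered pairs of draws is $pG(U)\lambda$. Thus (A.1) applies to $Z'_U$ with $\beta=v$.

Now let $J=\lfloor K/d\rfloor$ and $Z''_U=\sum_{j\le J}f_{U,j}$. Each term is nonzero with probability at most $\beta=\min\{1,d\operatorname{err}(q_U)\}$. Conditioning on $K$ and using (A.1), we get
$$\mathbb Ee^{\theta Z''_U}\le\mathbb Ee^{uJ},\qquad u=\theta P_f(q_U)+\theta^2H^2\beta,\qquad |u|\le\tfrac32|\theta|H\beta\le1.$$
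We claim that
$$\ln\mathbb Ee^{uJ}\le u\,\mathbb EJ+O(u^2\lambda\min\{1,\lambda\}).$$
For $\lambda\le1$, use $e^x\le1+x+x^2e^{|x|}$ and $\mathbb E[J^2e^J]\le\sum_{k\ge2}k^2e^k\lambda^k/k!=O(\lambda^2)$. For $\lambda>1$, take an independent copy $(K',J')$ of $(K,J)$. Jensen's inequality and $|J-J'|\le|K-K'|$ give
$$\mathbb Ee^{u(J-\mathbb EJ)}\le\mathbb E\cosh(u(K-K'))=e^{2\lambda(\cosh u-1)}\le e^{2\lambda u^2}.$$
This proves the claim.

Since $J\le\min\{K,K(K-1)\}$, we have $\mathbb EJ\le\lambda\min\{1,\lambda\}$. It follows that
$$\ln\mathbb Ee^{\theta(Z''_U-\mathbb EZ''_U)}=O(\theta^2H^2\beta\lambda\min\{1,\lambda\})=O(\theta^2H^2dv).$$

Combine the two parts by the Cauchy–Schwarz inequality, and the urns by independence. For some constant $C\ge4$ and all $|\theta|\le1/(4H)$, we obtain
$$\ln\mathbb Ee^{\theta(Z-\mathbb EZ)}\le CdH^2\theta^2V.$$
Take $\theta=\pm\eta/(CdH^2)$. By Markov's inequality, each one-sided deviation exceeds $\eta V+3L/|\theta|$ with probability at most $e^{-3L}$. □

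For Lemma 3.7 we need some terminology. A function of $q$ has *degree* at most $d$ if it equals $\mathbb Ef(y_1,\dots,y_d)$, where the $y_i$ are independent colours from $q$ and $f$ depends only on which of its arguments are equal. Linear combinations preserve a degree bound, and degree bounds add under multiplication. If $\theta$ is a polynomial of degree $k$, then $\sum_cq_c\theta(q_c)$ has degree at most $k+1$.

A *coin* is such a function with values in $[0,1]$, which we regard as a probability of heads. Suppose that a finite procedure tosses coins, chosen adaptively, whose degrees sum to at most $d$ on every run. Its expected output then has degree at most $d$, because this is true of the probability of each run. These procedures serve only to define polynomials.

The recursion in the next proof is an algebraic form of the interleaving of amplitude amplification and error reduction due to Høyer et al. [9].

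**Lemma A.1.** *Let $0<\eta\le y\le1$ and $k\ge1$. There is a coin of degree $O(k/\eta)$ that is at most $2^{-k}$ when $\max_cq_c\le y-\eta$, and at least $1-2^{-k}$ when $\max_cq_c\ge y$.*

**Proof.** By Jackson's theorem, a $\Lambda$-Lipschitz function on $[-1,1]$ is uniformly within $O(\Lambda/j)$ of a polynomial of degree $j$. Consider the even function that is $1/6$ for $|z|\le\sqrt{y-\eta}$, is $5/6$ for $|z|\ge\sqrt y$, and is linear in $|z|$ in between. Its Lipschitz constant is $O(E)$, where $E=\sqrt y/\eta\ge1$. Approximate it within $1/6$, and write the even part of the approximation as $\theta(z^2)$. Then $\theta$ has degree $O(E)$ and maps $[0,1]$ into itself. It is at most $1/3$ on $[0,y-\eta]$ and at least $2/3$ on $[y,1]$.

Let $M_j(x)$ be the probability of a majority of heads in $O(j+1)$ tosses of bias $x$. Choose the number of tosses so that $M_j\le100^{-j-1}$ on $[0,1/3]$ and $M_j\ge1-100^{-j-1}$ on $[2/3,1]$. Put
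$$m_i=\sum_cq_c\prod_{j=0}^iM_j(\theta(q_c)).$$
Then $1\ge m_0\ge m_1\ge\dots\ge0$, and $m_i$ has degree $O((i+1)^2E)$. Define
$$a_0=1,\qquad v_i=a_im_i,\qquad a_{i+1}=a_i(3-4v_i)^2.$$
The map $v\mapsto v(3-4v)^2$ sends $\sin^2x$ to $\sin^23x$, and $0\le v_{i+1}\le v_i(3-4v_i)^2$. So all $v_i$ lie in $[0,1]$, and $a_i\le9^i$.

From $\deg a_{i+1}\le3\deg a_i+2\deg m_i$ we get $\deg v_i=O(3^iE)$. Let $I=\lceil\log_9(1/y)\rceil$. The coin $Q=1-\prod_{i=0}^I(1-v_i)$ then has degree $O(3^IE)=O(1/\eta)$.

If $\max_cq_c\le y-\eta$, then $Q\le\sum_i9^i100^{-i-1}\le1/91$. If $\max_cq_c\ge y$, then $m_I\ge y/2$. In this case $\sum_{i\le I}v_i>1/8$. Indeed, otherwise the inequality $(3-4v)^2\ge9(1-8v/3)$ would give $a_I\ge\frac239^I$, and so $v_I\ge1/3$, a contradiction. Hence $Q\ge1-e^{-1/8}>1/10$.

Finally, toss $Q$ a total of $O(k)$ times, and report heads if the fraction of heads exceeds $1/20$. Hoeffding's inequality gives the stated bounds. □

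**Proof of Lemma 3.7.** We first approximate $x=\max_cq_c$ additively. Start with the interval $[0,1]$ and perform steps $j=0,\dots,J-1$. At step $j$ the interval is $[a,a+l]$, where $l=(2/3)^j$. Toss the coin of Lemma A.1 with $y=a+2l/3$, $\eta=l/3$ and $k=J-j$. Keep the upper two thirds of the interval on heads, and the lower two thirds on tails. At the end, output one minus the midpoint of the interval.

The expected output is a coin $P_0$ of degree $O(\sum_j(J-j)(3/2)^j)=O((3/2)^J)$. The point $x$ first leaves the interval at step $j$ with probability at most $2^{j-J}$, and the final error is then at most $(2/3)^j$. Therefore
$$|P_0(q)-\operatorname{err}(q)|\le(2/3)^J+\sum_{j<J}2^{j-J}(2/3)^j\le4(2/3)^J.$$
Take the least $J$ for which this is at most $\gamma/40$. Then $P_0$ has degree $O(1/\gamma)$.

We next make the error relative. Draw a candidate colour, and then $k=\lceil8\ln(8/\gamma)\rceil$ further colours. If at least $3k/4$ of them equal the candidate, call it *confirmed*, and output the indicator that one more draw differs from it. Otherwise output a toss of $P_0$. The expected output $P$ is a coin of degree $O(1/\gamma)$.

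Fix a most probable colour $c^*$. If $c^*$ is the confirmed candidate, the conditional mean output is exactly $\operatorname{err}(q)$. Every other colour has probability at most $1/2$. By Hoeffding's inequality, some other candidate is therefore drawn and confirmed with probability at most $e^{-k/8}\operatorname{err}(q)$. Confirmation fails only if the candidate differs from $c^*$, or more than $k/4$ of the further draws do. By Markov's inequality this has probability at most $5\operatorname{err}(q)$. Thus
$$|P(q)-\operatorname{err}(q)|\le(e^{-k/8}+5\gamma/40)\operatorname{err}(q)\le\tfrac14\gamma\operatorname{err}(q).$$

Represent $P$ by a symmetric function $f$ of $d$ colours, adding unused arguments if necessary so that $1/\gamma\le d=O(1/\gamma)$. Since $P$ vanishes on point masses, $f$ is a kernel.

To bound $f$, fix $y_1,\dots,y_d$, and let $q^S$ be the empirical distribution of $(y_i)_{i\in S}$. The quantity $|S|^dP(q^S)$ is the sum of $f(y_{i_1},\dots,y_{i_d})$ over all $(i_1,\dots,i_d)\in S^d$. Inclusion–exclusion leaves only the permutations, so
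$$d!\,f(y_1,\dots,y_d)=\sum_{\emptyset\ne S\subseteq\{1,\dots,d\}}(-1)^{d-|S|}|S|^dP(q^S).$$
Hence $|f|\le2^dd^d/d!\le(2e)^d$. □

## Appendix B. Proof of Lemma 4.1

We use finitely supported signed measures $\nu$ on the nonnegative integers. We say that $\nu$ has *order* $k$ if $\sum_a\nu(a)Q(a)=0$ for every polynomial $Q$ of degree at most $k$. Its positive and negative parts $\nu^+$ and $\nu^-$ then have equal mass. Let $\nu_p=\sum_a\nu(a)\mathrm{Bin}(a,p)$. We need three preliminary lemmas.

**Lemma B.1.** *If $\nu$ has order $k\ge1$, then*
$$\|\nu_p\|_1\le\sum_a|\nu(a)|\sum_{j>k}\binom aj(2p)^j.$$
*If, in addition, $\nu$ is supported on $[0,M]$ and $p\le k/(4eM)$, then $\|\nu_p\|_1\le2^{-k}\sum_{a>k}|\nu(a)|$.*

**Proof.** The generating function of $\nu_p$ is $\sum_jp^j(z-1)^j\sum_a\nu(a)\binom aj$. The terms with $j\le k$ vanish, and the coefficients of $(z-1)^j$ have absolute sum $2^j$. For the second claim, use $\binom aj\le(eM/j)^j$. □

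The quadratically spaced nodes in the next lemma follow Špalek [17].

**Lemma B.2.** *For integers $k\ge0$ and $s\ge4$ there is a measure $\nu$ of order $k+1$, supported on $\{0,1,2\}\cup\{sj^2:1\le j\le k\}$, such that $\nu(2)=1$, the mass of $\nu^-$ is at most $3$, and*
$$\sum_{a>2}|\nu(a)|\le12/s^2,\qquad\sum_{a>2}(a-1)|\nu(a)|\le14/s.$$

**Proof.** Take $\nu(a)$ proportional to $1/\prod_{a'\ne a}(a-a')$, where the product is over the other nodes, and normalize so that $\nu(2)=1$. This is a divided difference on $k+3$ nodes, so it has order $k+1$. Directly from the formula, $\nu(0)>0$ and $-2\le\nu(1)<0$.

For $1\le j\le k$ we have
$$\prod_{1\le i\le k,\ i\ne j}|j^2-i^2|=\frac{(k-j)!\,(k+j)!}{2j^2}\ge\frac{(k!)^2}{2j^2}.$$
So, for $a=sj^2$,
$$|\nu(a)|\le\frac{2s^k(k!)^2\cdot2j^2}{a(a-1)(a-2)\,s^{k-1}(k!)^2}=\frac4{(a-1)(a-2)}.$$
Summing over $j$, with $a-1\ge3a/4$ and $a-2\ge a/2$, gives the two displayed bounds. The mass of $\nu^-$ is at most $2+12/16$. □

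We use the following case of a theorem of Paturi [15]. There is a constant $c_P\in(0,1]$ such that, for integers $1\le b\le M/2$, every polynomial within $1/3$ of the indicator $\mathbf 1[a<b]$ at all $a\in\{0,\dots,M\}$ has degree at least $c_P\sqrt{bM}$.

**Lemma B.3.** *Let $b\ge3/c_P$ and $h\ge1$ be integers, and put $M=2h^2b$ and $k=\lfloor c_Phb\rfloor$. There is a measure $\nu$ of order $k$ on $\{0,\dots,M+1\}$ with*
$$\sum_a|\nu(a)|(1+a/b)=1,\qquad\sum_a\nu(a)\min\{a,b\}\ge1/54.$$

**Proof.** Suppose not. By linear programming duality, some polynomial $Q$ of degree at most $k$ satisfies $|Q(a)-\min\{a,b\}|\le(1+a/b)/54$ at all these points. Then $Q_1(a)=Q(a+1)-Q(a)$ satisfies
$$|Q_1(a)-\mathbf 1[a<b]|\le(1+a/b)/18\qquad(a=0,\dots,M).$$

Define a polynomial $u$ of degree $h-1$ by
$$u(M\sin^2x)=\left(\frac{\sin hx}{h\sin x}\right)^2=1-\frac2{h^2}\sum_{0\le i,j<h}\sin^2((i-j)x).$$
The first expression gives $0\le u(a)\le\min\{1,2b/a\}$ on $[0,M]$, and so $u(a)(1+a/b)\le3$. The second, together with $|\sin jx|\le|j\sin x|$, gives $u(a)\ge1-h^2a/(3M)\ge5/6$ for $0\le a\le b$.

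Hence $uQ_1$ is within $1/6+1/6$ of $\mathbf 1[a<b]$ on $\{0,\dots,M\}$. Its degree is less than $h+k\le\frac43c_Phb<c_P\sqrt{bM}$, contrary to Paturi's theorem. □

**Proof of Lemma 4.1.** Put $\eta=10^{-3}$. We use two families of urns, indexed by integers $a\ge0$. In the first, urn $a$ has $a$ tuples of different colours, and error $\max\{a-1,0\}$. In the second, it has $a$ red and $b$ blue tuples, for a fixed $b$, and error $\min\{a,b\}$.

A *design of rate* $p$ consists of one of the families, two distributions $\mu_0,\mu_1$ for $a$, an integer $J$, and a number $g\in[0,\kappa T]$. It must satisfy the following conditions when $J$ urns are drawn independently from $\mu_0$ or from $\mu_1$.

1. Their total error satisfies (a) or (b), respectively, with probability at least $1-\eta$.
2. Their total size $\Sigma$ has expectation $O((1+\kappa)T)$.
3. For all $p'\le p$, we have $J\|(\mu_1-\mu_0)_{p'}\|_1\le\eta$.

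We first show that a design gives the lemma for $m'\le pN'$. For large $C_3$, Markov's inequality gives $\Pr[\Sigma>\eta N']\le\eta$. Condition on $\Sigma\le\eta N'$ and on the event in condition 1. Give the urns the $A$-values $1,\dots,J$, and add a one-coloured urn of $N'-\Sigma$ tuples with $A$-value $0$. Assign the $I$-values by a uniformly random bijection with $\{1,\dots,N'\}$. In the first family, use the $I$-values as the colours in urns $1,\dots,J$. This defines $\mathcal D_0$ and $\mathcal D_1$, and they satisfy (a) and (b).

Record the number of sampled tuples in each of the urns $1,\dots,J$, separately for red and blue in the second family. Given these counts and $m'$, the sample has the same distribution under $\mathcal D_0$ and $\mathcal D_1$, because its $I$-values are a uniformly random injection. So it suffices to compare the counts.

By Diaconis and Freedman [6, Theorem 4], the distributions of $k$ draws with and without replacement from $N'$ zeros and ones are at distance at most $4k/N'$. Apply this to the sampling indicators of the $\Sigma$ tuples. At a cost of $4\eta$, we may assume that these tuples are sampled independently, each with probability $p'=m'/N'$. Removing the conditioning costs at most $2\eta$. After both changes, condition 3 bounds the distance between the counts by $\eta$. The original distance is thus at most $2(4\eta+2\eta)+\eta<1/40$.

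It remains to find a design of rate $\Omega(\min\{1,\rho(\kappa,T)\})$. We give three designs. The first two use the first family and the measure of Lemma B.2. Let $z\in[1,3]$ be the mass of $\nu^+$, and put $\mu_1=\nu^+/z$ and $\mu_0=\nu^-/z$. Under $\mu_0$ the mean error of an urn is at most $14/s$. The two mean sizes are equal and at most $1+14/s$. Take $J=\lceil CT\rceil$ with $C$ a large constant, so that condition 2 holds. Since $\mu_1(2)\ge1/3$, a Chernoff bound shows that under $\mu_1$ the total error is at least $24T$ with probability at least $1-\eta$. This gives (b) whenever $g\le T$.

*First design.* Take $k=0$, $s=4$ and $g=0$. Under $\mu_0$ the error is zero, and Lemma B.1 gives $\|\nu_p\|_1\le4p^2$. We obtain rate $\Omega(T^{-1/2})$.

*Second design.* Let $\kappa>0$, and put $\kappa'=\min\{\kappa,1\}$ and $g=\kappa'T$. Choose $s=\Theta(1/\kappa')$ so that $14J/s\le\eta g$. By Markov's inequality and $g-T\le0$, condition 1 holds under $\mu_0$. We have $J/s^2=O(\kappa^2T)$, so some positive $k=O(\ln(2+\kappa^2T))$ satisfies $12J2^{-k}/s^2\le\eta$. By Lemmas B.1 and B.2, condition 3 holds at rate
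$$\frac1{4esk}=\Omega\left(\frac{\min\{\kappa,1\}}{\ln(2+\kappa^2T)}\right).$$

*Third design.* Use the second family, with $J=\lceil24\cdot54\,T\rceil$ and $b=\lfloor c\min\{\kappa,\sqrt T\}\rfloor$. Choose the constant $c>0$ so small that
$$Jb\le\kappa T/2,\qquad 4Jb^2/T^2\le\eta.$$
Assume that $\kappa\ge\kappa_0$ and $T\ge T_0$, where the constants $\kappa_0,T_0\ge2$ ensure $b\ge3/c_P$. Apply Lemma B.3 with $h=\lceil C(\ln T)/b\rceil$. Since $k\ge c_Phb/2$, a large constant $C$ gives $J2^{-k}\le\eta$.

Obtain $\mu_1$ and $\mu_0$ from $\nu^+$ and $\nu^-$ by placing the missing mass at $a=0$. Then $\mu_1-\mu_0=\nu$. The mean size of an urn is at most $2b$, which gives condition 2.

Let $E_0$ and $E_1$ be the two expected total errors, and put $g=E_0+T/2$. Then $E_1\ge E_0+24T$ and $g\le Jb+T/2\le\kappa T$. Each total error has variance at most $Jb^2$. By Chebyshev's inequality, it is within $T/2$ of its mean with probability at least $1-\eta$. This gives condition 1. By Lemma B.1, condition 3 holds at rate
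$$\frac{k}{4e(M+1)}=\Omega(1/h)=\Omega\bigl(\min\{1,\kappa/\ln T\}\bigr),$$
where we have used $\sqrt T\ge\ln T$.

If $\kappa=0$ or $T<T_0$, the first design suffices. If $0<\kappa<\kappa_0$, take the better of the first and the second. In the remaining case, take the better of the first and the third. Each choice has rate $\Omega(\min\{1,\rho(\kappa,T)\})$. □
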